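# The Interacting Multiple Model Filter Is Nearly Optimal for a Class of Rarely Switching Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The exact filter for a system with hidden modes is a mixture with exponentially many components. The interacting multiple model (IMM) filter keeps one Gaussian per mode. This paper bounds what is lost. The setting is discrete time, with linear modes and nondegenerate Gaussian noise. The dynamics and sensor matrices of the modes differ only through a stable part of the state, and all switching probabilities used by the filter are of order $\varepsilon$. The unmodified IMM filter is covered when the modes admit a three-step deadbeat observer. Under other detectability conditions, so are a capped IMM filter and a discrete-time form of the constant merging control of the IMM-feedback particle filter.

Over $n$ steps, the expected log-likelihood is within $O(1+\varepsilon n)$ of that of the exact filter. If the modes are distinguishable, the long-run mean-square total variation error is $O(\varepsilon)$ and the excess mean-square state error is $o(\varepsilon\log(1/\varepsilon))$. Under a further nondegeneracy condition, even the exact filter pays at least order $\varepsilon\log(1/\varepsilon)$ for not knowing the mode, so the loss from merging is negligible by comparison.

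## I. INTRODUCTION

Aircraft tracking, fault diagnosis and many other tasks require estimating the state of a system that switches, unseen, among $M$ modes. Even when every mode is linear and Gaussian, the posterior after $n$ observations is a mixture of $M^n$ Gaussians. The usual remedy is the IMM filter of Blom and Bar-Shalom [1], [2]. It runs one Kalman filter per mode, weights the filters by their predictions, and restarts each from a merger of all of them before every observation.

Yang, Blom and Mehta [3] carried this architecture over to nonlinear systems in continuous time. Their IMM-feedback particle filter (IMM-FPF) merges by means of a control. It is exact in the mean-field limit if the gain and the control solve boundary value problems at each instant. Their practical algorithm uses a constant control, which moves only the means. Both algorithms raise the same question: how much accuracy is lost when merging is approximate?

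Earlier analyses of the IMM filter give approximate performance predictions [4], conditions for mode detection [5], and covariance bounds and stability results for particular classes of systems [6], [7]. We know of no published bound on its distance from the exact filter for rare switching. Two related problems are well understood:

(i) Without a continuous hidden state, the optimal error for a chain that switches at rate $\varepsilon$ is of order $\varepsilon\log(1/\varepsilon)$ [8], [9].

(ii) Given $M$ predictors, Markov weighting competes with any sequence of them at a cost of about $\log(1/\varepsilon)$ per switch [10].

Result (ii) does not settle the question, because the IMM predictors depend on the weights. After a switch, the correct filter has little weight and is overwritten by the incorrect ones. It may then predict badly, and so keep its low weight. Merging also makes the covariances depend on the data, with no deterministic upper bound.

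This paper shows that the expected cost of this loop is bounded per switch, uniformly in $\varepsilon$. The result is for discrete-time linear Gaussian modes under assumptions (A1)–(A3) below, which concern detectability and the way the modes differ. When the modes are also distinguishable and nondegenerate, it follows that $M$ Kalman filters attain the leading term of the optimal cost of mode uncertainty. The assumptions cover the unmodified IMM filter for constant-velocity and constant-acceleration models with switching inputs and nondegenerate noise levels.

Sec. II states the problem. Sec. III gives the filter and the results, and Sec. IV gives examples. All proofs are in the Appendix.

## II. PROBLEM FORMULATION AND EXACT FILTERING EQUATIONS

### A. Problem statement, assumptions and notation

The mode is $\theta_k\in\{1,\dots,M\}$, with $M\ge2$. The state and observation vectors satisfy
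$$X_k=A_{\theta_k}X_{k-1}+b_{\theta_k}+\omega_k,\qquad Y_k=H_{\theta_k}X_k+h_{\theta_k}+\omega'_k. \tag{1}$$
Given the modes, $X_0\sim N(x_0,P_0)$, $\omega_k\sim N(0,Q_{\theta_k})$ and $\omega'_k\sim N(0,R_{\theta_k})$ are independent. The matrices $P_0,Q_m,R_m$ are positive definite. Let $\mathcal Y_k=\sigma(Y_1,\dots,Y_k)$.

The filter uses a transition matrix $\Pi=(\pi_{lm})$ such that, for a fixed $\gamma\in(0,1]$,
$$\gamma\varepsilon\le\pi_{lm}\le\varepsilon\quad(l\ne m),\qquad 0<\varepsilon\le 1/(2M). \tag{2}$$
The true modes are described in one of two ways:

(i) *Fixed sequence.* The sequence $\theta$ is arbitrary and has $s$ switches up to time $n$. We write $\mathcal E_n=1+s+\varepsilon n$.

(ii) *Markov chain.* The sequence $\theta$ is a Markov chain whose transition matrix $\Pi^*$ has off-diagonal entries in $[0,\varepsilon]$. The filter is correctly tuned if $\Pi=\Pi^*$.

Two assumptions are made throughout.

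**(A1)** There are gains $L_m$ and one norm in which every $F_m=(I-L_mH_m)A_m$ is a strict contraction.

**(A2)** There are a matrix $S$ and $a<1$ with $|SA_mx|\le a|Sx|$ for all $m,x$. Moreover, $A_lx=A_mx$ and $H_lx=H_mx$ for all $l,m$ whenever $Sx=0$.

In (A2), $S=0$ corresponds to a common pair $(A,H)$, which may be unstable. The choice $S=I$ corresponds to arbitrary contracting modes.

### B. Exact filtering equations

The *mode-aware* Kalman filter knows $\theta$. Denote its posterior by $N(\xi_k,\Gamma_k)$, its predictive density for $Y_k$ by $g_k$, and its likelihood by $\mathcal L_n^\theta=\prod_{k\le n}g_k(Y_k)$.

In the Markov case, the exact likelihood $\mathcal L_n^*$ is the prior average of $\mathcal L_n^\theta$. The exact posterior of $(\theta_k,X_k)$ is
$$q_k^*=\mathsf E\big[\delta_{\theta_k}\otimes N(\xi_k,\Gamma_k)\,\big|\,\mathcal Y_k\big]. \tag{3}$$
Its mode probabilities are $\mu_k^{*m}$, and its mean is $\hat X_k^*=\mathsf E[\xi_k|\mathcal Y_k]$. Every $\mathcal Y_k$-measurable estimate $\hat X_k$ satisfies
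$$\mathsf E|X_k-\hat X_k|^2=\mathsf E|X_k-\xi_k|^2+\mathsf E|\xi_k-\hat X_k^*|^2+\mathsf E|\hat X_k^*-\hat X_k|^2. \tag{4}$$
The three terms are the costs of noise, of mode uncertainty and of approximation.

## III. THE IMM FILTER AND ITS ERROR BOUNDS

The filter stores weights $\mu_k^m$ and Gaussians $N(x_k^m,P_k^m)$, initialized at $1/M$ and $N(x_0,P_0)$. At step $k$ it computes
$$\bar\mu_k^m=\sum_l\pi_{lm}\mu_{k-1}^l,\qquad \alpha_k^{lm}=\frac{\pi_{lm}\mu_{k-1}^l}{\bar\mu_k^m},\qquad \bar x_k^m=\sum_l\alpha_k^{lm}x_{k-1}^l, \tag{5}$$
and the spread of the means,
$$D_k^m=\sum_l\alpha_k^{lm}(x_{k-1}^l-\bar x_k^m)(x_{k-1}^l-\bar x_k^m)^T.$$
The merged covariance is given by one of three rules:

- **(M1)** $\bar P_k^m=\sum_l\alpha_k^{lm}P_{k-1}^l+D_k^m$. This is the IMM filter of [1].
- **(M2)** The same, with $D_k^m$ scaled down whenever its norm exceeds a fixed cap $\kappa\in[0,\infty)$.
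- **(M3)** $\bar P_k^m=P_{k-1}^m$. This translates each distribution, as the constant control of [3] does.

One Kalman prediction and update in mode $m$, started from $(\bar x_k^m,\bar P_k^m)$, gives $(x_k^m,P_k^m)$ and a predictive density $f_k^m$ for $Y_k$. Finally,
$$f_k=\sum_m\bar\mu_k^mf_k^m,\qquad \mu_k^m=\bar\mu_k^mf_k^m(Y_k)/f_k(Y_k). \tag{6}$$
The outputs are
$$q_k=\sum_m\mu_k^m\,\delta_m\otimes N(x_k^m,P_k^m),\qquad \hat X_k=\sum_m\mu_k^mx_k^m,\qquad \mathcal L_n=\prod_{k\le n}f_k(Y_k).$$

The third assumption depends on the rule.

**(A3)** For (M1), the gains in (A1) satisfy $F_jF_lF_m=0$ for all $j,l,m$. For (M2), nothing more is required. For (M3), (A1) holds with the steady-state Kalman gains.

The constants $c,C>0$ may depend on the coefficients of (1), on $(x_0,P_0)$, and on $M,\gamma,\kappa$. They do not depend on $\varepsilon$, $n$, $\Pi$, $\Pi^*$ or the mode sequence.

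The first theorem bounds the loss in likelihood. It is proved in Appendices A–D.

**Theorem 1.** *Assume (2) and (A1)–(A3).*

*(i) For every fixed mode sequence, $\sup_k\mathsf E|X_k-\hat X_k|^p\le C_p$ for all $p\ge1$, and for all $n$,*
$$\mathsf E\log(\mathcal L_n^\theta/\mathcal L_n)\le s\log(1/\varepsilon)+C(1+s+\varepsilon n). \tag{7}$$

*(ii) In the Markov case, for all $n$,*
$$0\le\mathsf E\log(\mathcal L_n^*/\mathcal L_n)\le C(1+\varepsilon n). \tag{8}$$

*Remark 1.* If $\Pi^*=\Pi$, the expected number of switches is of order $\varepsilon n$, so (8) is a bounded loss per switch. The theorem does not require $\varepsilon\to0$ or distinguishable modes.

To compare posteriors, the modes must be distinguishable in the following sense.

**(A4)** For some $n_0$ there is a linear statistic $\mathcal U(Y_1,\dots,Y_{n_0})$ whose law $G_m$ under the constant mode $m$ does not depend on $X_0$, and $G_1,\dots,G_M$ are distinct.

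*Remark 2.* For stable modes, (A4) holds whenever the stationary output laws are distinct. Apply to $Y$ the moving-average filter given by the product of the characteristic polynomials of the $A_m$. It removes $X_0$ and has no zero on the unit circle.

The second theorem is proved in Appendix E.

**Theorem 2.** *Assume (2) and (A1)–(A4), in the Markov case. There is a constant $\tau>1$ such that, for all $n$,*
$$\sum_{k=1}^n\mathsf E\|q_k-q_k^*\|_{TV}^2\le C(1+\varepsilon n), \tag{9}$$
$$\sum_{k=1}^n\mathsf E|\hat X_k-\hat X_k^*|^2\le C(1+\varepsilon n)\big(\log(1/\varepsilon)\big)^{1/\tau}. \tag{10}$$

Write $\mathrm{MSE}_n(\hat X)=n^{-1}\sum_{k\le n}\mathsf E|X_k-\hat X_k|^2$. The corollary, proved in Appendix F, shows that the third term of (4) is negligible against the second.

**Corollary 1.** *In Theorem 2, let $\Pi^*=\Pi$. Suppose that some two modes have different steady-state Kalman gains, or differ in $b_m$ and in nothing else. Then, for all sufficiently small $\varepsilon$,*
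$$\liminf_{n\to\infty}\big[\mathrm{MSE}_n(\hat X^*)-\mathrm{MSE}_n(\xi)\big]\ge c\,\varepsilon\log(1/\varepsilon),$$
$$\limsup_{n\to\infty}\frac{\mathrm{MSE}_n(\hat X)-\mathrm{MSE}_n(\xi)}{\mathrm{MSE}_n(\hat X^*)-\mathrm{MSE}_n(\xi)}\le1+C\big(\log(1/\varepsilon)\big)^{-(1-1/\tau)}.$$

*Remark 3.* The constants are not explicit and may be large. The results do not rank the three rules against each other, or against a bank of filters that do not interact.

## IV. EXAMPLES

### A. Switching velocity

Sampling the example of [3] and linearizing its sensor gives $X_k=X_{k-1}+b_{\theta_k}+\omega_k$ and $Y_k=X_k+\omega'_k$, with three distinct values of $b_m$. Take $S=0$ and $\mathcal U=Y_2-Y_1$. The gain $L_m=1$ gives $F_m=0$, and the common steady-state gain gives a contraction. All results therefore apply to all three rules. Theorems 1 and 2 allow the true chain to have forbidden transitions, as in [3], provided the filter is tuned according to (2).

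### B. Kinematic models

Suppose the modes share $(A,H)$, and $Hx=HAx=HA^2x=0$ implies $x=0$. A deadbeat observer then gives (A1) and (A3) for the unmodified IMM filter, and $S=0$ gives (A2). This covers constant-velocity and constant-acceleration models with position measurements. If the modes differ only in process noise intensity, (A4) holds with $\mathcal U$ a second or third difference of $Y$.

Turn models with damped velocity are also covered. Let
$$A_m=\begin{pmatrix}I&T_m\\0&O_m\end{pmatrix},\qquad H_m=(I\ \ 0),\qquad L_m=\begin{pmatrix}I\\O_mT_m^{-1}\end{pmatrix},$$
with $T_m$ invertible and $\|O_m\|<1$. Then $F_lF_m=0$, and (A2) holds with $S=(0\ \ I)$.

For rule (M2), (A1)–(A3) hold in any dimension for every common detectable pair $(A,H)$ and for every family with $\|A_m\|<1$.

## V. CONCLUSION AND FUTURE WORK

For the linear systems considered here, approximate merging costs a bounded amount of likelihood per switch. Under the conditions of Corollary 1, it leaves the leading cost of mode uncertainty unchanged. Two questions remain:

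(i) Does the unmodified IMM filter satisfy the same bounds for every common observable pair $(A,H)$? The three-step condition is used only in Lemma 2.

(ii) Do the bounds hold for the nonlinear, continuous-time IMM-FPF with a constant merging control?

## APPENDIX

The mode sequence is fixed unless stated otherwise. The normalized innovations $\eta_k$ of the mode-aware filter are then standard Gaussian and independent of $\mathcal Y_{k-1}$. The letter $\lambda$ denotes a constant in $(0,1)$ that may increase from line to line.

### A. Preliminary estimates

The estimates in this subsection hold for every observation record.

**Kalman identities.** Consider a Kalman step with prediction $(x^-,P^-)$, innovation $\iota$, innovation covariance $\Sigma$, gain $K$ and output $(x^+,P^+)$. Put $V(e,P)=e^TP^{-1}e$ and $\nu=V(\iota,\Sigma)$. We write $\nu_k^l$ for the value of $\nu$ in filter $l$ at step $k$. Completing squares gives, for all $L$ and $z$,
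$$(I-LH)P^-(I-LH)^T+LRL^T=P^++(L-K)\Sigma(L-K)^T, \tag{11}$$
$$V(z-x^+,P^+)+\nu=V(z-x^-,P^-)+V(Y-Hz-h,R). \tag{12}$$

By (11), the one-step covariance map $\mathrm{Ric}_m$ is monotone and concave. Since $\mathrm{Ric}_m(0)\succeq cI$, all filter covariances are at least $cI$. Taking $L=L_m$ in (11) and iterating with (A1) gives $\Gamma_k\preceq CI$. It also gives $P_k^l\preceq CI$ for (M2) and (M3).

For two Gaussians with covariances at least $cI$, Pinsker's inequality and the formula for the Kullback–Leibler divergence give
$$\|N(x,P)-N(x',P')\|_{TV}^2\le C\,\mathrm{KL}\le C\big(|x-x'|^2+\|P-P'\|^2\big). \tag{13}$$
For the second inequality, apply $y-1-\log y\le(y-1)(1-1/y)$ to the eigenvalues of $P'^{-1}P$.

**Forgetting.** Let $|x|_k=|\Gamma_k^{-1/2}x|$ and $\|E\|_k=\|\Gamma_k^{-1/2}E\,\Gamma_k^{-1/2}\|$. With $m=\theta_k$, define
$$u_k=|x_k^m-\xi_k|_k,\qquad v_k=\|P_k^m-\Gamma_k\|_k,$$
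$$\bar u_k=|\bar x_k^m-\xi_{k-1}|_{k-1},\qquad \bar v_k=\|\bar P_k^m-\Gamma_{k-1}\|_{k-1},\qquad d_k=\bar u_k+\bar v_k.$$
The distance $d_k$ is $\mathcal Y_{k-1}$-measurable. The means and covariances of $f_k^m$ and $g_k$ differ by at most $Cd_k$. We claim
$$v_k\le\lambda\bar v_k,\qquad u_k\le\lambda\bar u_k+C\bar v_k\sqrt{\nu_k^m}. \tag{14}$$

Let $K_k$ be the mode-aware gain and $\Phi_k=(I-K_kH_m)A_m$. By (11), $\Gamma_k-\Phi_k\Gamma_{k-1}\Phi_k^T\succeq\mathrm{Ric}_m(0)\succeq c\Gamma_k$. Hence $|\Phi_kx|_k\le\lambda|x|_{k-1}$. With $y=\min(\bar v_k,1)$, monotonicity, concavity and (11) give
$$(1-y)\Gamma_k+y\,\mathrm{Ric}_m(0)\preceq P_k^m\preceq\Gamma_k+\Phi_k(\bar P_k^m-\Gamma_{k-1})\Phi_k^T.$$
This proves the first bound. The second follows from the identity
$$x_k^m-\xi_k=\Phi_k(\bar x_k^m-\xi_{k-1})+\Phi_k(\bar P_k^m-\Gamma_{k-1})A_m^TH_m^T\Sigma^{-1}\iota,$$
where $\Sigma$ and $\iota$ belong to filter $m$.

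**Merging.** For a constant $\beta\ge1$ chosen in Lemma 1, let
$$\phi_k(x)=1+|x-\xi_k|_k^2+\beta|Sx|^2,\qquad t_k^l=\int\phi_k\,dN(x_k^l,P_k^l),\qquad B_k=\max_lt_k^l.$$
All three rules satisfy
$$\bar t_k^l:=\int\phi_{k-1}\,dN(\bar x_k^l,\bar P_k^l)\le\sum_j\alpha_k^{jl}t_{k-1}^j+C. \tag{15}$$
Indeed, (M1) preserves integrals of quadratics, (M2) has a smaller covariance, and the covariances in (M3) are bounded.

With $m=\theta_k$, the influence of the incorrect filters on the correct one is measured by
$$\chi_k=\sum_{l\ne m}\alpha_k^{lm}t_{k-1}^l.$$
By (15),
$$d_k\le C(t_{k-1}^m+\chi_k)\le CB_{k-1}. \tag{16}$$
The spread $D_k^m$ is at most the second moment of the means about $x_{k-1}^m$. Therefore, if $\theta_{k-1}=\theta_k$,
$$\bar u_k\le u_{k-1}+\chi_k,\qquad \bar v_k\le v_{k-1}+3\chi_k(1+u_{k-1}^2). \tag{17}$$

**Lemma 1.** *There are $\beta\ge1$ and $\tau\in(1,2)$ such that, for every $l$, regarding $t_k^l$ as a function of $Y_k=y$,*
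$$\int(t_k^l)^\tau f_k^l\,dy\le\lambda\sum_j\alpha_k^{jl}(t_{k-1}^j)^\tau+C.$$

*Proof.* Draw $X'\sim N(\bar x_k^l,\bar P_k^l)$, and generate $(X'',y)$ by one step of (1) in mode $l$. Then $y\sim f_k^l$ and $t_k^l=\mathsf E[\phi_k(X'')|y]$. By (A2),
$$X''-\xi_k=\Phi_k(X'-\xi_{k-1})+O(1+|SX'|+|\omega|+|\omega'|),$$
$$|SX''|\le a|SX'|+C(1+|\omega|).$$
For large $\beta$, these give $\mathsf E\phi_k(X'')\le\lambda\bar t_k^l+C$. Gaussian moment bounds give $\mathsf E\phi_k(X'')^2\le C(\bar t_k^l)^2$. By the inequalities of Jensen and Hölder,
$$\mathsf E(t_k^l)^\tau\le(\lambda\bar t_k^l+C)^{2-\tau}\big(C(\bar t_k^l)^2\big)^{\tau-1}.$$
Choose $\tau$ so close to 1 that $\lambda^{2-\tau}C^{\tau-1}<1$. Now use (15) and the convexity of $t\mapsto t^\tau$. ∎

### B. Absence of divergence

The function $V$ is the classical Lyapunov function of the Kalman filter [11]. It remains useful under merging because
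$$V(e,P)=\max_z\,(2z^Te-z^TPz)$$
is jointly convex in $(e,P)$ and decreasing in $P$.

**Lemma 2.** *There is an adapted process $W_k\ge1$ with $W_0\le C$, $B_k\le CW_k^4$ and*
$$\mathsf E[e^{W_{k+1}}|\mathcal Y_k]\le\tfrac12e^{W_k}+C.$$

*Proof.* It suffices to find a nonnegative adapted $W'$ with $W'_0\le C$, $B_k\le C(1+W'_k)^4$ and
$$W'_{k+1}\le W'_k-c(W'_k)^{1/4}+C(1+|\eta_{k+1}|^2). \tag{18}$$
One then takes $W=1+c'W'$ with $c'$ small.

Let $\zeta_0=1$ and $\zeta_k=\lambda_0\zeta_{k-1}+1+|\eta_k|^2$, with $\lambda_0<1$ close to 1. Define
$$e_k^m=\xi_k-x_k^m,\qquad \omega_k^m=\xi_k-A_m\xi_{k-1}-b_m.$$
By (A2), $|S\xi_k|\le a|S\xi_{k-1}|+C(1+|\eta_k|)$. Hence, for every $m$,
$$|S\xi_k|^2+|\omega_k^m|^2+|Y_k-H_m\xi_k-h_m|^2\le C\zeta_k.$$

*Rule (M3).* The gains $K_k^m$ converge to their steady-state values, and
$$e_k^m=(I-K_k^mH_m)A_m\sum_l\alpha_k^{lm}e_{k-1}^l+O(\zeta_k^{1/2}).$$
By (A3), $|e_k^m|^2\le C\zeta_k$. Take $W'=\zeta$.

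*Rules (M1) and (M2).* Put $V_k^l=V(e_k^l,P_k^l)$ and
$$U_k^{lm}=V\big(A_me_{k-1}^l+\omega_k^m,\ A_mP_{k-1}^lA_m^T+Q_m\big).$$
Let $U_k=\max_{l,m}U_k^{lm}$, with $U_k=0$ for $k\le0$. Convexity, monotonicity and (12) give
$$V_k^m+\nu_k^m\le\sum_l\alpha_k^{lm}U_k^{lm}+C\zeta_k. \tag{19}$$
Let $z$ be the maximizer in the variational formula for $U_{k+1}^{lm}$. Then $U_{k+1}^{lm}\le V_k^l+2z^T\omega_{k+1}^m-z^TQ_mz$, so
$$U_{k+1}^{lm}+c|z|^2\le V_k^l+C\zeta_{k+1}. \tag{20}$$
In particular, $U_{k+1}\le U_k+C\zeta_{k+1}$. We claim
$$U_{k+1}\le U_{k-2}-cU_{k-2}^{1/4}+C\zeta_{k+1}. \tag{21}$$
This is clear for $k\le2$. For (M2), bounded covariances give $|z|^2\ge cU_{k+1}^{lm}$, and (21) follows from (19) and (20).

For (M1), let $T_k^m=P_k^m+e_k^m(e_k^m)^T$ and $\bar e=\xi_{k-1}-\bar x_k^m$. In the Kalman step of filter $m$,
$$e_k^m=F_m\bar e+(L_m-K)\iota+O(\zeta_k^{1/2}),\qquad \iota\iota^T\preceq\nu_k^m\Sigma.$$
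Identity (11) and moment matching therefore give
$$T_k^m\preceq C(1+\nu_k^m)\Big(F_m\sum_l\alpha_k^{lm}T_{k-1}^lF_m^T+\zeta_kI\Big).$$
Iterate three times. The term containing $T_{k-3}$ vanishes by (A3), and
$$\|T_k^l\|\le C\zeta_k(1+\nu_k^l)\big\langle(1+\nu_{k-1}^i)(1+\nu_{k-2}^j)\big\rangle. \tag{22}$$
Here $\langle\cdot\rangle$ averages over $(i,j)$ with weights $\alpha_k^{il}\alpha_{k-1}^{ji}$. For $k\le2$, the iteration stops at $T_0^l=P_0$ and the missing factors are omitted.

Let $k\ge3$, and set $\bar U=U_{k-2}+C\zeta_{k+1}$ with $C$ large. Chaining (19) and (20) gives $1+\nu_{k-2}^j\le\bar U$ for all $j$, and
$$\Delta:=\bar U-U_{k+1}^{lm}\ge1+c|z|^2+\nu_k^l+\langle\nu_{k-1}^i\rangle.$$
Thus $\|T_k^l\|\le C\zeta_{k+1}\Delta^2\bar U$. Since $U_{k+1}^{lm}=z^T(A_me_k^l+\omega_{k+1}^m)$,
$$(\bar U-\Delta)^2\le C\zeta_{k+1}\Delta^3\bar U.$$
Either $\Delta\ge\bar U/2$, or $\bar U\le C(\zeta_{k+1}+\Delta)^4$. In both cases $\Delta\ge c\bar U^{1/4}-\zeta_{k+1}$, which proves (21).

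Finally, take $W'_k=U_k+U_{k-1}+U_{k-2}+C_0\zeta_k$ with $C_0$ large. Since $W'_k\le3U_{k-2}+C\zeta_k$, (21) implies (18). The bound on $B_k$ follows from (19), together with (22) in the case of (M1). ∎

We record two standard consequences of such a drift inequality (cf. [12]). Iteration gives, for $j\ge0$,
$$\mathsf E[e^{W_{k+j}}|\mathcal Y_k]\le2^{-j}e^{W_k}+C,\qquad \mathsf E[W_{k+j}^p|\mathcal Y_k]\le C_pW_k^p. \tag{23}$$
In particular, all moments of $W_k$ and $B_k$ are bounded uniformly in $k$.

Next, choose $W^\circ$ so that the drift bound is at most $\frac34e^{W_k}$ when $W_k>W^\circ$. Let $\sigma$ be the first time $j\ge k$ with $W_j\le W^\circ$. Then $\mathsf P(\sigma>k+j|\mathcal Y_k)\le(3/4)^je^{W_k}$. By (23) and the Cauchy–Schwarz inequality,
$$\mathsf E\Big[\sum_{j=k}^{\sigma}W_j^p\,\Big|\,\mathcal Y_k\Big]\le C_pW_k^{p+1}. \tag{24}$$

### C. Recovery of the correct filter

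**Proposition 1.** *For every $p\ge0$, $\ \sum_{k=1}^n\mathsf E[d_k^2W_{k-1}^p]\le C_p\mathcal E_n$.*

*Proof.* Cut $\{1,\dots,n\}$ into at most $2\mathcal E_n$ intervals, each of length at most $1/\varepsilon$ and with constant mode. It suffices to bound the contribution of one interval, with mode $m$, by $C_p$.

We divide the interval into *attempts*, each starting at a stopping time where $W\le W^\circ$. To analyze an attempt, condition on the past at its starting time and relabel that time as 0. Indices $k\ge1$ run to the end of the interval.

*Step 1: The incorrect filters lose their influence under an auxiliary law.* Let $\tilde{\mathsf P}$ be the law under which $Y_k$ has conditional density $f_k^m$. Define
$$w_0^l=\mu_0^l,\qquad w_k^l=\frac{f_k^l(Y_k)}{f_k^m(Y_k)}\sum_j\pi_{jl}w_{k-1}^j,\qquad Z_k=\sum_lw_k^l,\qquad \Lambda_k=\sum_{j=0}^kZ_j.$$
Then $\mu_k^l=w_k^l/Z_k$, and $Z$ is a $\tilde{\mathsf P}$-martingale. By (2),
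$$w_k^m\ge(1-M\varepsilon)w_{k-1}^m+\gamma\varepsilon Z_{k-1}.$$
Since $k\le1/\varepsilon$, this gives $w_k^m\ge c\varepsilon\Lambda_{k-1}$. Hence
$$\alpha_k^{lm}=\pi_{lm}w_{k-1}^l/w_k^m\le Cw_{k-1}^l/\Lambda_{k-1}\qquad(l\ne m). \tag{25}$$
The factor $\varepsilon$ has cancelled.

Put $r_k=Z_k/\Lambda_k$ and $\Theta_k=\sum_lw_k^l(t_k^l)^\tau/\Lambda_k$. The ratio $1/r_k$ has the form of Shiryaev's change-detection statistic [13]. Since $r_k$ is concave in $Z_k$, Jensen's inequality and Lemma 1 give
$$\tilde{\mathsf E}[r_k|\mathcal Y_{k-1}]\le\frac{r_{k-1}}{1+r_{k-1}},\qquad \tilde{\mathsf E}[\Theta_k|\mathcal Y_{k-1}]\le\lambda\Theta_{k-1}+Cr_{k-1}.$$
Here $r_0=1$ and $\Theta_0\le C$. So $r$ is a supermartingale, $\tilde{\mathsf E}r_k\le1/(k+1)$, and $\tilde{\mathsf E}\Theta_k\le C/(k+1)$. Lemma 1, (25) and (16) then give
$$\tilde{\mathsf E}t_k^m+\tilde{\mathsf E}d_k\le C. \tag{26}$$

Let $\delta=(\tau-1)/100$, and let $i$ be a large integer. The maximal inequality on dyadic blocks shows that $r_k\le k^{-1/2}$ for all $k\ge i$, outside an event of probability $Ci^{-1/2}$. By (25) and Hölder's inequality,
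$$\chi_{k+1}^\tau\le Cr_k^{\tau-1}\Theta_k.$$
Restricted to the complement of that event, the expectation of $\sum_{k>i}k^{40\delta}\chi_k^\tau$ is thus at most $Ci^{-10\delta}$. Also, $\nu_k^m$ is chi-square under $\tilde{\mathsf P}$. Since $\tau<2$, it follows that with $\tilde{\mathsf P}$-probability at least $1-Ci^{-\delta}$,
$$\sum_{k>i}k^{40\delta}\chi_k^2\le1,\qquad t_i^m\le i^\delta,\qquad \nu_k^m\le k^{2\delta}\quad(k>i). \tag{27}$$

*Step 2: The correct filter settles.* Assume (27). We show by induction that $u_k\le k^{3\delta}$ for $k\ge i$. Initially $u_i,v_i\le i^\delta$. If the bound holds before time $k$, then
$$\chi_j(1+u_{j-1}^2)\le2j^{6\delta}\chi_j\le2\qquad(i<j\le k).$$
Now (14) and (17) give $\bar v_j\le Ci^\delta$, and then $u_k\le Ck^{2\delta}\le k^{3\delta}$.

Inserting this bound in (14) and (17) yields
$$d_k\le Ck^{7\delta}\Big(\lambda^{k-i}+\sum_{j=i+1}^k\lambda^{k-j}\chi_j\Big)\qquad(k>i).$$
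By $k\le j(1+k-j)$ and Young's convolution inequality,
$$\sum_{k\ge2i}k^{26\delta}d_k^2\le C. \tag{28}$$

Define the failure time of the attempt by
$$\rho=\min\Big\{k:\sum_{k/2<j\le k}d_j^2>C_1k^{-2\delta}\Big\},$$
with $\rho=\infty$ if there is no such $k$ in the interval. By (28), $\tilde{\mathsf P}(4i\le\rho<\infty)\le Ci^{-\delta}$, uniformly in $C_1\ge1$. Choose $i$ to make this at most $1/4$. By (26), we can then fix $C_1$ so that $\tilde{\mathsf P}(\rho<4i)\le1/4$. Thus $\tilde{\mathsf P}(\rho=\infty)\ge1/2$. Summing over dyadic blocks also gives the pathwise bound
$$\sum_{k<\rho}k^\delta d_k^2\le C. \tag{29}$$

*Step 3: Transfer to the true law.* For $k<\rho$, the covariances of $g_k$ and $f_k^m$ lie in a fixed compact set of positive definite matrices, and the difference of their means is bounded. For a small constant $\beta'>0$, the integrals
$$\int g_k^{1+\beta'}(f_k^m)^{-\beta'}\,dy,\qquad \int(f_k^m)^{1+\beta'}g_k^{-\beta'}\,dy$$
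are therefore finite, smooth functions of these parameters. Both attain their minimum value 1 at $f_k^m=g_k$, so both are at most $e^{Cd_k^2}$.

Since $d_k$ is predictable, $\rho-1$ is a stopping time. By (29), the likelihood ratios of $\mathsf P$ and $\tilde{\mathsf P}$ stopped there satisfy
$$\tilde{\mathsf E}(d\mathsf P/d\tilde{\mathsf P})^{1+\beta'}\le C,\qquad \mathsf E(d\tilde{\mathsf P}/d\mathsf P)^{1+\beta'}\le C.$$
Hölder's inequality gives
$$\mathsf P(\rho=\infty)\ge c,\qquad \mathsf P(i\le\rho<\infty)\le Ci^{-c}\quad(i\ge1). \tag{30}$$

*Step 4: Repeated attempts.* By (23), the variable $\sup_kk^{-c'}(W_{k-1}+W_k)$ has bounded moments of all orders, for each $c'>0$. Hence (29) and (30) give, for every $p$,
$$\mathsf E\sum_{k<\rho}d_k^2W_{k-1}^p\le C_p,\qquad \mathsf E\big[(W_{\rho-1}+W_\rho)^p;\ \rho<\infty\big]\le C_p.$$

After a failure, start the next attempt at the first time $\sigma\ge\rho$ with $W_\sigma\le W^\circ$. By (16), $d_k^2W_{k-1}^p\le CW_{k-1}^{p+8}$. So (24) bounds the expected contribution of $\rho\le k\le\sigma$ by $C_p$. It bounds the wait for the first attempt in the same way.

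All these bounds hold conditionally on the past at the start of an attempt. By (30), the number of attempts is dominated by a geometric variable of mean $1/c$. ∎

### D. Proof of Theorem 1

The moment bound follows from $|X_k-\hat X_k|\le|X_k-\xi_k|+C\sqrt{B_k}$.

Let $\Pi(m_{1:n})$ be the probability of a mode sequence under the filter's chain. By (5) and (6),
$$\mathcal L_n=\sum_{m_{1:n}}\Pi(m_{1:n})\prod_{k\le n}f_k^{m_k}(Y_k). \tag{31}$$
By (13) and Proposition 1,
$$\sum_{k\le n}\mathsf E\,\mathrm{KL}(g_k\|f_k^{\theta_k})\le C\mathcal E_n. \tag{32}$$
To obtain (7), keep only the term $m_{1:n}=\theta_{1:n}$ in (31), and use
$$\Pi(\theta_{1:n})\ge(2M)^{-1}(\gamma\varepsilon)^s(1-M\varepsilon)^n.$$

For (8), note that the summand in (31) is a joint density of modes and observations. Divergence decreases under marginalization. So $\mathsf E\log(\mathcal L_n^*/\mathcal L_n)$ is at most the divergence between the two mode chains plus the average of (32) over $\theta$. The former is at most $C(1+\varepsilon n)$ by (2). The same holds for the latter, since $\mathsf Es\le M\varepsilon n$. ∎

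### E. Proof of Theorem 2

Fix a time $k$. As functions of the next $n_0$ observations $y$, define
$$\varphi^l=\prod_{j=k+1}^{k+n_0}f_j^l,\qquad \varpi^l=\mu_{k+n_0}^l\prod_{j=k+1}^{k+n_0}f_j.$$
Let $\psi^l$ be the density of $y$ when $X_k\sim N(x_k^l,P_k^l)$ and the mode stays at $l$. Under $\psi^l$, the statistic $\mathcal U$ has law $G_l$. Put $\mathcal R_k=\sum_l|\varpi^l-\mu_k^l\psi^l|$.

**Lemma 3.** *For $p_0=2^{n_0}$, $\ \int\mathcal R_k\,dy\le C\varepsilon B_k^{p_0}$.*

*Proof.* By (5) and (6),
$$\mu_j^lf_j\ge\pi_{ll}\mu_{j-1}^lf_j^l. \tag{33}$$
Hence $\varpi^l\ge\pi_{ll}^{n_0}\mu_k^l\varphi^l$. Comparing total masses gives $\sum_l\int|\varpi^l-\mu_k^l\varphi^l|\le C\varepsilon$.

Pass from $\varphi^l$ to $\psi^l$ by removing the merging steps of filter $l$ one at a time, starting with the last. The step at time $j$ changes the mean and covariance by at most
$$C(1-\alpha_j^{ll})B_{j-1}\le C\varepsilon B_{j-1}/\mu_{j-1}^l.$$
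By (13), the contraction of total variation under Markov kernels, and (33),
$$\mu_k^l\int|\varphi^l-\psi^l|\le C\varepsilon\sum_{j=k+1}^{k+n_0}\int B_{j-1}\prod_{i=k+1}^{j-1}f_i.$$

It remains to bound these integrals. By (A2), the predicted states and observations of all filters at step $j$ are within $C\sqrt{B_{j-1}}$ of the mode-aware ones. Their covariances are at most $CB_{j-1}I$. Since $|K\iota|^2\le\|P^-\|\nu$,
$$B_j\le CB_{j-1}(B_{j-1}+|\eta_j|^2).$$
Under each $f_j^l$, the vector $\eta_j$ is Gaussian with second moment at most $CB_{j-1}$. Thus $\int B_j^pf_j\le C_pB_{j-1}^{2p}$, and iteration completes the proof. ∎

**Derivation of (9).** Distinct Gaussian laws are linearly independent [14]. Hence
$$\|\mu_k-\mu_k^*\|_1\le C\Big\|\sum_l(\mu_k^l-\mu_k^{*l})G_l\Big\|_{TV}.$$
Apply $\mathcal U$ to the next $n_0$ observations. Its exact conditional law given $\mathcal Y_k$ is within $C\varepsilon$ of $\sum_l\mu_k^{*l}G_l$. By Lemma 3, its law under $\prod_jf_j$ is within $C\varepsilon B_k^{p_0}$ of $\sum_l\mu_k^lG_l$. Pinsker's inequality, the chain rule for divergence and (8) give
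$$\sum_{k\le n}\mathsf E\|\mu_k-\mu_k^*\|_1^2\le Cn_0\,\mathsf E\log\frac{\mathcal L_{n+n_0}^*}{\mathcal L_{n+n_0}}+C\varepsilon^2n\le C(1+\varepsilon n). \tag{34}$$

Since $(\nu_k^{\theta_k})^{1/2}\le C(d_k+|\eta_k|)$, (14), (16) and Proposition 1 give
$$\sum_{k\le n}\mathsf E(u_k^2+v_k^2)\le C(1+\varepsilon n). \tag{35}$$
By (3) and (13),
$$\|q_k-q_k^*\|_{TV}\le\|\mu_k-\mu_k^*\|_1+C\,\mathsf E[u_k+v_k|\mathcal Y_k].$$
This proves (9). ∎

**Derivation of (10).** An error in the weights is multiplied by the distance between the filters, which is unbounded. We control this distance in three steps. We may assume that $\varepsilon$ is small, since otherwise (4) and the moment bound of Theorem 1 suffice.

Fix the mode sequence again. Let $J$ be the least multiple of $n_0$ exceeding $C_2\log(1/\varepsilon)$, with $C_2$ large. Call $k>J$ *regular* if the mode is constant on $[k-J,k]$, and denote that mode by $m$. At most $C\mathcal E_nJ$ times up to $n$ are irregular.

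Let $\ell_j=\log(g_j/f_j^{\theta_j})(Y_j)$. The Gaussian formulas give
$$0\le\mathsf E[\ell_j|\mathcal Y_{j-1}]\le Cd_j^2,\qquad |\ell_j|\le Cd_j(1+d_j+|\eta_j|^2).$$
For regular $k$, let $\Omega_k$ be the event that every sum of consecutive $\ell_j$ within $[k-J,k]$ has modulus at most 1. The inequalities of Markov and Doob give
$$\mathsf P(\Omega_k^c)\le C\sum_{j=k-J}^k\mathsf E(d_j^2+\ell_j^2).$$
Also, $1\le(J+1)\sum_{j=k-J}^k\ell_j^2$ on $\Omega_k^c$. Summing over regular $k\le n$, and using (23) and Proposition 1,
$$\sum_k\mathsf P(\Omega_k^c)\le C\mathcal E_nJ,\qquad \sum_k\mathsf E[B_k^p;\Omega_k^c]\le C_p\mathcal E_nJ^2. \tag{36}$$

*Step 1: The weight of the incorrect modes.* We show
$$\sum_{k\le n}\mathsf E(1-\mu_k^{\theta_k})\le C\mathcal E_nJ. \tag{37}$$
Fix a regular $k$ and put $O_j=(1-\mu_j^m)/\mu_j^m$. Split $(k-J,k]$ into blocks $(j,j+n_0]$. On each block, use the notation of Lemma 3, let $g$ be the product of the $g_i$, and set
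$$\mathcal B_j=\frac{\mathcal R_j}{g},\qquad \mathcal A_j=\Big(\sum_{l\ne m}\frac{\mu_j^l}{1-\mu_j^m}\frac{\psi^l}{g}+\mathcal B_j\Big)\mathbf 1\{B_j^{p_0}\le\varepsilon^{-1/2}\}.$$
When the indicator equals 1, (33) gives
$$O_{j+n_0}\le\pi_{mm}^{-n_0}\,(g/\varphi^m)\,(O_j\mathcal A_j+\mathcal B_j).$$

The Hellinger affinity between $G_m$ and any mixture of the other $G_l$ is bounded away from 1. Affinity cannot decrease on passing to the statistic $\mathcal U$. Together with Lemma 3, this gives
$$\mathsf E[\sqrt{\mathcal A_j}\,|\mathcal Y_j]\le\lambda,\qquad \mathsf E[\mathcal A_j|\mathcal Y_j]\le1+C\sqrt\varepsilon,\qquad \mathsf E\mathcal B_j\le C\varepsilon.$$

All the indicators equal 1 outside an event of probability $C\varepsilon J$. On $\Omega_k$, the bound $\bar\mu_{k-J}^m\ge\gamma\varepsilon$ gives $O_{k-J}\le Cf_{k-J}/(\varepsilon g_{k-J})$. So on $\Omega_k$, when all indicators equal 1,
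$$O_k\le\frac{Cf_{k-J}}{\varepsilon g_{k-J}}\prod_j\mathcal A_j+C\sum_j\mathcal B_j\prod_{i>j}\mathcal A_i.$$
The square root of the first term has expectation at most $C\varepsilon^{-1/2}\lambda^{J/n_0}\le C\varepsilon$. The second term has expectation at most $C\varepsilon J$. Since $1-\mu_k^m\le\min(O_k,1)$, (36) yields (37).

*Step 2: Incorrect filters that are far away.* For regular $k$ and $k-J\le j\le k$, let
$$w_j^l=\mu_j^l\prod_{i=k-J+1}^jf_i/g_i.$$
Then $w_j^l=(f_j^l/g_j)\sum_i\pi_{il}w_{j-1}^i$. In particular,
$$\mathsf E\sum_lw_j^l=1,\qquad \mathsf E\sum_{l\ne m}w_j^l\le\mathsf E(1-\mu_{k-J}^m)+C\varepsilon J.$$
By Lemma 1,
$$\mathsf E[w_j^l(t_j^l)^\tau|\mathcal Y_{j-1}]\le\sum_i\pi_{il}w_{j-1}^i\big(\lambda(t_{j-1}^i)^\tau+C\big).$$
Summing over all $l$ gives $\mathsf E\sum_lw_j^l(t_j^l)^\tau\le C$. When we sum over $l\ne m$, the terms with $i=m$ therefore contribute at most $C\varepsilon$. Iteration gives
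$$\mathsf E\sum_{l\ne m}w_k^l(t_k^l)^\tau\le C\,\mathsf E(1-\mu_{k-J}^m)+C\varepsilon J.$$

On $\Omega_k\cap\{\mu_{k-J}^m\ge1/2\}$ we have $w_k^m\ge c$, so $\mu_k^l\le Cw_k^l$. By (23),
$$\mathsf E[B_k^\tau;\ \mu_{k-J}^m<1/2]\le C2^{-J}+C\,\mathsf E(1-\mu_{k-J}^m).$$
Sum these bounds with (37). Use $\mathsf EB_k^\tau\le C$ at irregular times, and (36) with $p=5$ on $\Omega_k^c$. For $z>0$, this gives
$$\sum_{k\le n}\mathsf E\sum_{l\ne\theta_k}\mu_k^lt_k^l\mathbf 1\{t_k^l>z\}\le C\mathcal E_n\big(Jz^{1-\tau}+J^2z^{-4}\big). \tag{38}$$

*Step 3: Conclusion.* Return to the Markov case and omit the index $k$. We have
$$\hat X-\hat X^*=\sum_l(\mu^l-\mu^{*l})(x^l-x^\theta)+\mathsf E[x^\theta-\xi\,|\,\mathcal Y].$$
The second term is controlled by (35). Let $\Psi_z(x)=|x|^2\mathbf 1\{|x|^2>z\}$. The squared norm of the first term is at most
$$3z\|\mu-\mu^*\|_1^2+3\sum_l(\mu^l+\mu^{*l})\Psi_z(x^l-x^\theta).$$

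Given $\mathcal Y$, draw $\theta'\sim\mu^*$ and $\hat\theta\sim\mu$, independently of each other and of $\theta$. Note that $\Psi_z(x+x')\le4\Psi_{z/4}(x)+4\Psi_{z/4}(x')$. Since $\theta$ and $\theta'$ have the same conditional law,
$$\mathsf E\sum_l\mu^{*l}\Psi_z(x^l-x^\theta)=\mathsf E\Psi_z(x^{\theta'}-x^\theta)\le8\,\mathsf E\Psi_{z/4}(x^{\hat\theta}-x^\theta).$$
The corresponding sum with weights $\mu^l$ is at most $\mathsf E\Psi_{z/4}(x^{\hat\theta}-x^\theta)$. Finally,
$$\mathsf E\Psi_{z/4}(x^{\hat\theta}-x^\theta)\le C\,\mathsf E\sum_{l\ne\theta}\mu^lt^l\mathbf 1\{t^l>cz\}+C\,\mathsf Eu^2.$$
Take $z=J^{1/\tau}\ge\sqrt J$ and sum over $k$. Then (34), (35) and (38) give (10). ∎

### F. Proof of Corollary 1

Let $l,m$ be the two modes in the statement, and let $J'=\lfloor c_0\log(1/\varepsilon)\rfloor$ with $c_0$ small. By (2), $\mathsf P(\theta_{k-2J'}=l)\ge c$ for all large $k$. Condition on any mode history up to time $k-2J'$ that ends in $l$, and consider these continuations up to time $k$:

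(i) Continuation 0 stays at $l$. Its probability is at least $1/2$.

(ii) For $J'/2\le j\le J'$, continuation $j$ stays at $l$ until time $k-j$ and at $m$ afterwards. Its probability is at least $\gamma\varepsilon/2$.

Let $p_j$ be the corresponding density of $Y_{1:k}$, and $\xi^j$ the corresponding Kalman estimate at time $k$. We claim that $|\xi^j-\xi^0|\ge c$ with $p_j$-probability at least $1/2$.

Kalman gains converge to their steady-state values uniformly over bounded initial covariances. If these values differ, the coefficient of the independent noise $\omega'_k$ in $\xi^j-\xi^0$ is bounded away from zero. If the modes differ only in $b$, then $\xi^j-\xi^0$ is deterministic. As $J'\to\infty$ it tends to
$$(I-\Phi)^{-1}(I-KH)(b_m-b_l)\ne0,$$
where $K$ and $\Phi$ are the steady-state gain and closed-loop matrix. The claim follows in both cases.

By (A2), $\mathsf E|SX_i|^2\le C$. Comparing the joint laws of states and observations therefore gives $\mathrm{KL}(p_j\|p_0)\le CJ'$. Hence the event $p_j/p_0>\varepsilon^{-1/2}$ has $p_j$-probability at most
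$$2(CJ'+1)/\log(1/\varepsilon)\le1/4.$$
Outside this event, $p_0/J'\ge\varepsilon p_j$. The conditional expectation of $|\hat X_k^*-\xi_k|^2$ is thus at least
$$\sum_{J'/2\le j\le J'}\int\Big(\frac{p_0}{2J'}|\hat X_k^*-\xi^0|^2+\frac{\gamma\varepsilon}{2}p_j|\hat X_k^*-\xi^j|^2\Big)\ge c\,\varepsilon J'.$$
With (4), this proves the first assertion. The second follows from the first, (4) and (10). ∎

## REFERENCES

[1] H. A. P. Blom and Y. Bar-Shalom. The interacting multiple model algorithm for systems with Markovian switching coefficients. *IEEE Trans. Automat. Control*, 33(8):780–783, 1988.

[2] E. Mazor, A. Averbuch, Y. Bar-Shalom and J. Dayan. Interacting multiple model methods in target tracking: a survey. *IEEE Trans. Aerosp. Electron. Syst.*, 34(1):103–123, 1998.

[3] T. Yang, H. A. P. Blom and P. G. Mehta. Interacting multiple model-feedback particle filter for stochastic hybrid systems. arXiv:1305.5977, 2013.

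[4] X. R. Li and Y. Bar-Shalom. Performance prediction of the interacting multiple model algorithm. *IEEE Trans. Aerosp. Electron. Syst.*, 29(3):755–771, 1993.

[5] I. Hwang, H. Balakrishnan and C. Tomlin. Performance analysis of hybrid estimation algorithms. In *Proc. IEEE Conf. Decision and Control*, 2003.

[6] I. Hwang, C. E. Seah and S. Lee. A study on stability of the interacting multiple model algorithm. *IEEE Trans. Automat. Control*, 62(2), 2017.

[7] H. Lin, J. Lam, Z. Wang and Z. Shu. Performance and stability analysis of interacting multiple model estimator under unobservable packet loss. Brunel University Research Archive, item 2438/30293.

[8] R. Khasminskii and O. Zeitouni. Asymptotic filtering for finite state Markov chains. *Stochastic Process. Appl.*, 63, 1996.

[9] G. K. Golubev. On filtering for a hidden Markov chain under square performance criterion. *Probl. Inf. Transm.*, 36(3), 2000.

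[10] M. Herbster and M. K. Warmuth. Tracking the best expert. *Machine Learning*, 32:151–178, 1998.

[11] J. J. Deyst and C. F. Price. Conditions for asymptotic stability of the discrete minimum-variance linear estimator. *IEEE Trans. Automat. Control*, 13(6), 1968.

[12] S. P. Meyn and R. L. Tweedie. *Markov Chains and Stochastic Stability*. Springer, 1993.

[13] A. N. Shiryaev. On optimum methods in quickest detection problems. *Theory Probab. Appl.*, 8:22–46, 1963.

[14] S. J. Yakowitz and J. D. Spragins. On the identifiability of finite mixtures. *Ann. Math. Statist.*, 39:209–214, 1968.
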